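\documentclass[12pt]{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Xf}{\mathcal{X}^{f}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VS}{\hat V_{\mathrm{SDR}}}
\newcommand{\top@}{}
\newcommand{\pto}{\xrightarrow{p}}

\title{Consistency of Strategic Off-Policy Evaluation\\ via Cell Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy evaluation (OPE) when rejected agents receive recommendations and may change their covariates before reapplying. \citet{vo2026ope} fit a log-normal model of the agents' costs and prove that the resulting strategy-robust doubly robust (SDR) estimator is consistent. We give a short, self-contained proof of this theorem and of the cost-model theorem that supports it. Grouping the SDR estimator by cells yields one identity that covers both halves of double robustness. For the cost model, the inequality of arithmetic and geometric means and the expansion of one square replace the theory of extremum estimators. The only limit theorem used is the law of large numbers for finitely many averages, and neither sample splitting nor compactness is needed. We also make explicit a boundedness condition on the outcome model, which is implicit in the original proof and cannot be omitted.
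\end{abstract}

\section{Introduction}

Lenders, colleges and other decision makers (DMs) often need to judge a new policy from records collected under an old one. This is the \emph{off-policy evaluation} (OPE) problem. It becomes harder when the people being assessed react to the policy, as in strategic classification \citep{hardt2016} and performative prediction \citep{perdomo2020}. The logged population is then different from the one that the new policy would face.

\citet{vo2026ope} address this through \emph{local information disclosure}. The DM records an applicant's covariates first, and only after a rejection offers a menu of possible changes. The applicant's choice reveals an interval containing their private cost sensitivity. From these intervals the DM fits a cost model, predicts the responses to a new policy, and forms the strategy-robust doubly robust (SDR) estimator. The main guarantee is that this estimator is consistent (their Theorem~3.2). Its hypothesis on the predicted responses is supplied by consistency of the cost model (their Theorem~2.6).

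The original proof of the first theorem treats the two halves of double robustness separately. It uses a three-term decomposition for one and a four-term decomposition for the other, and relies on independent samples to hold the fitted functions fixed. The proof of the second passes through five lemmas (continuity, dominance, uniform convergence, identifiability and uniqueness of the maximizer) and two general results of \citet{newey1994}. We ask how much of this is needed, given that the covariate space is finite and both estimators are functions of a finite table of counts and sums.

Our contributions are as follows:
\begin{itemize}
\item We prove consistency of the cost model by comparing fitted and empirical cell probabilities in a single inequality (Theorem~\ref{thm:theta}). Compactness is not used.
\item We prove both halves of double robustness from a single identity (Theorem~\ref{thm:sdr}). No independence between the fitted components is used, so one dataset can serve for every stage (Corollary~\ref{cor:pipeline}).
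\item We clarify two hypotheses (Appendix~\ref{app:discussion}). Under overlap, the outcome model must be prevented from diverging, as it is in the original proof. The original positivity condition excludes deterministic menus, and our argument extends to them.
\end{itemize}
Complete proofs appear in Appendices~\ref{app:intervals}--\ref{app:sdr}.

\section{Strategic OPE under Local Disclosure}

\subsection{Problem Formulation}

The model is that of \citet{vo2026ope}. Agents are independent and identically distributed. The covariate space $\X$ is finite, as it is in both of the original proofs.

\textbf{DM's decision and feedback.} An agent arrives with base covariates $X^b\in\X$. Under a policy $\pi:\X\to[0,1]$, the base treatment is $T^b\sim\mathrm{Bernoulli}(\pi(X^b))$. If $T^b=0$, a known and possibly randomized rule recommends some covariate values and discloses $\pi$ at each of them. The \emph{menu} $\Xf\subseteq\X$ consists of these values together with $X^b$.

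\textbf{Agent's adaptation.} A rejected agent with cost sensitivity $\alpha>0$ picks an $x^s\in\Xf$ that maximizes
\[
u_x(\alpha):=\pi(x)-\alpha\,d(x,x^b),
\]
where $d:\X\times\X\to[0,\infty)$ is known. An agent who moves receives a new treatment $T^s\sim\mathrm{Bernoulli}(\pi(x^s))$. For all other agents, $(X^s,T^s)=(X^b,T^b)$.

\textbf{Agent's cost model.} Given $X^b=x$, the sensitivity $\alpha$ is independent of $(T^b,\Xf)$, and
\[
\ln\alpha\sim\mathcal N\big(g_\theta(x),\sigma^2\big),\qquad g_\theta(x):=\beta_0+\beta^\top\phi(x).
\]
The map $\phi:\X\to\R^\ell$ is known. The parameter $\theta=(\beta,\beta_0,\sigma)$ ranges over a set $\Theta\subseteq\R^\ell\times\R\times(0,\infty)$ containing its true value $\theta^*$. For an interval $I$, let $f(I,x;\theta)$ be the probability that $\alpha\in I$ given $X^b=x$.

\textbf{DM's objective.} The outcome is $Y=h(X^s,T^s,Z)$, where the noise $Z$ is exogenous and the means $\mu(t,x):=\E[h(x,t,Z)]$ are finite. From data logged under a policy $\pi_0$, the DM wants to estimate $V(\pi):=\E_\pi[Y]$.

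\subsection{Policy Value Decomposition}

Call $s=(t^s,x^s,t^b,x^b)$ a \emph{cell}. Write $p_\pi(s)$ for its probability under $\pi$, and put $\mu(s):=\mu(t^s,x^s)$. Since $Z$ is exogenous, the mean outcome in cell $s$ is $\mu(s)$ under every policy. Hence
\begin{equation}\label{eq:value}
V(\pi)=\sum_s p_\pi(s)\mu(s),\qquad
p_\pi(s)=p(x^b)\,p_\pi(t^s,x^s,t^b\mid x^b).
\end{equation}

The cost model enters through the agent's choice. The set of $a>0$ at which the chosen $x^s$ is optimal is cut out by the linear inequalities $u_{x^s}(a)\ge u_x(a)$, $x\in\Xf$, so it is an interval. Its endpoints are the quantities $\delta^l,\delta^u$ of \citet{vo2026ope}, and we call $(\delta^l,\delta^u)$ the \emph{revealed interval}.

\begin{lemma}[Revealed intervals]\label{lem:intervals}
Fix a policy, a base value $x^b$ and a menu $\Xf$. There is a finite family $\mathcal I(x^b,\Xf)$ of disjoint nonempty open intervals, covering all but finitely many points of $(0,\infty)$, such that an agent with $\alpha\in I\in\mathcal I(x^b,\Xf)$ reveals $I$, however ties are broken. If the costs $d(x,x^b)$, $x\in\Xf$, are distinct, then $I$ also determines $x^s$.
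\end{lemma}

\subsection{Learning the Agents' Cost Model}

Suppose that $n$ agents rejected under $\pi_0$ have base covariates $x_i^b$ and revealed intervals $I_i$. Their average log-likelihood is
\[
\mathcal Q_n(\theta):=\frac1n\sum_{i=1}^n\ln f(I_i,x_i^b;\theta).
\]
Degenerate intervals have probability zero by Lemma~\ref{lem:intervals}, so they need no convention. The following condition is Assumption~2.5 of \citet{vo2026ope}, restricted to $\ell+1$ of its points.

\begin{assumption}[Weak positivity and full rank]\label{ass:pos}
There are $x_1,\dots,x_{\ell+1}\in\X$ such that the vectors $(1,\phi(x_j))$ are linearly independent. For each $j$ there are distinct $a_j,b_j\in(0,\infty)$ such that, with positive probability under $\pi_0$, a rejected agent has base value $x_j$ and reveals $(0,a_j)$, and likewise for $(0,b_j)$.
\end{assumption}

\begin{theorem}[Consistency of $\hat\theta_n$]\label{thm:theta}
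Under Assumption~\ref{ass:pos}, every estimator with $\mathcal Q_n(\hat\theta_n)\ge\mathcal Q_n(\theta^*)$ converges to $\theta^*$ almost surely. In particular, this holds for any maximizer of $\mathcal Q_n$ over $\Theta$.
\end{theorem}

This contains Theorem~2.6 of \citet{vo2026ope}, which gives convergence in probability when $\Theta$ is compact and the recommendations have distinct costs. Compactness is useful only to guarantee that a maximizer exists.

\section{Strategy-Robust Doubly Robust Estimator}

Let $\hat\mu$ estimate $\mu$. For each of $\pi$ and $\pi_0$, estimate the cell probabilities by estimating the two factors in~\eqref{eq:value}, with a common $\hat p(x^b)$. Given $m$ logged cells and outcomes $(s_i,y_i)$, the SDR estimator is
\[
\VS(\pi):=\frac1m\sum_{i=1}^m\hat w(s_i)\big(y_i-\hat\mu(s_i)\big)+\sum_s\hat p_\pi(s)\hat\mu(s),
\qquad
\hat w(s):=\frac{\hat p_\pi(t^s,x^s,t^b\mid x^b)}{\hat p_{\pi_0}(t^s,x^s,t^b\mid x^b)}.
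\]
Thus $\hat w=\hat p_\pi/\hat p_{\pi_0}$ wherever $\hat p_{\pi_0}>0$. Where its denominator vanishes, $\hat w$ may be given any finite value. Limits are taken as $m$ and the sizes of any training samples tend to infinity, at arbitrary relative rates.

\begin{assumption}[Overlap]\label{ass:overlap}
Every cell with $p_{\pi_0}(s)=0$ also has $p_\pi(s)=0$.
\end{assumption}

This follows from the conditional form of overlap in \citet{vo2026ope} on multiplying by $p(x^b)$.

\begin{theorem}[Consistency of $\VS$]\label{thm:sdr}
Suppose that $\hat p_\pi\pto p_\pi$ and $\hat p_{\pi_0}\pto p_{\pi_0}$. Then, for any $\hat\mu$ and any dependence among the fitted components and the sample,
\begin{equation}\label{eq:expansion}
\VS(\pi)-V(\pi)=\sum_{s:\,p_{\pi_0}(s)=0}p_\pi(s)\big(\hat\mu(s)-\mu(s)\big)+o_p(1)\big(1+\|\hat\mu\|_\infty\big).
\end{equation}
Consequently, $\VS(\pi)\pto V(\pi)$ if either
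\begin{enumerate}
\item[(i)] $\hat\mu$ is consistent, or
\item[(ii)] Assumption~\ref{ass:overlap} holds and $\hat\mu$ is bounded in probability.
\end{enumerate}
\end{theorem}

This is Theorem~3.2 of \citet{vo2026ope} without its independence hypotheses. Their statement does not mention boundedness in case~(ii), but their proof of that case takes $\hat\mu$ to be a fixed function. Our condition includes every fixed function and every estimator that converges to a finite limit, correct or not. With no restriction on $\hat\mu$, case~(ii) is false (Appendix~\ref{app:bounded}).

\begin{corollary}[One dataset suffices]\label{cor:pipeline}
Suppose that Assumption~\ref{ass:pos} holds and that, within each menu offered under $\pi$ or $\pi_0$, the costs are distinct. Form $\hat p_\pi$ and $\hat p_{\pi_0}$ by substituting the empirical law of $X^b$ and the estimator $\hat\theta_n$ of Theorem~\ref{thm:theta} into~\eqref{eq:value}. Then $\VS(\pi)$ is consistent under (i) or (ii), even if everything is computed from the same data.
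\end{corollary}

\section{Related Work}

\textbf{Strategic OPE.} The model, the estimators and the two consistency theorems are due to \citet{vo2026ope}, who build on the recommendation framework of \citet{vo2026explanation}. We know of no other proof written for these theorems. The last step of our proof of Theorem~\ref{thm:theta} is their identifiability calculation, applied to limits instead of equalities.

\textbf{Likelihood on finite sample spaces.} The strategy of showing that the fitted cell probabilities converge and then recovering the parameter is classical; see \citet{rao1957}, \citet{birch1964} and \citet{brons1971}. The usual argument compares Kullback--Leibler divergences and then bounds a divergence from below by a distance. We avoid both steps by taking square roots of likelihood ratios, a device familiar from Hellinger consistency \citep{vandegeer1993}, and expanding a square. We claim no priority for this elementary inequality.

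\textbf{Doubly robust estimation.} Doubly robust estimators go back to \citet{robins1994}, and were developed for contextual bandits by \citet{dudik2011}. Grouping by cells is also a known idea. \citet[Proposition~1]{zeng2024} record that, for discrete covariates, the regression, weighting and doubly robust estimators coincide when all nuisance estimates are empirical cell averages. Our identity~\eqref{eq:identity} allows arbitrary nuisance estimates. The sum in~\eqref{eq:expansion} is the analogue of the bias from unsupported actions computed by \citet[Proposition~2]{sachdeva2020}.

\section{Conclusion and Discussion}

Both consistency theorems for strategic OPE follow from convergence of a finite table. For the policy value, the argument also explains the form of double robustness. In a cell that the logging policy can reach, the outcome model cancels in the limit. In any other cell, the estimator relies on the outcome model alone.

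Our proofs use the fact that $\X$ is fixed and finite, and they say little about samples that are small compared with the number of cells. In high-dimensional problems, reusing the training sample can make a doubly robust estimator inconsistent \citep{jain2026}, so the removal of sample splitting should not be expected to carry over.

\appendix

\section{Summary of Notation}

\begin{center}
\begin{tabular}{rl}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$\pi,\ \pi_0$ & Target and logging policies\\
$s=(t^s,x^s,t^b,x^b)$ & Cell: final and base treatments and covariates\\
$\mathcal I(x^b,\Xf)$ & Intervals that the menu $\Xf$ can reveal\\
$f(I,x;\theta)$ & Probability that $\alpha\in I$ given $X^b=x$\\
$g_\theta(x)$ & Mean of $\ln\alpha$ given $X^b=x$\\
$\Phi$ & Standard normal distribution function\\
Hats, bars & Fitted quantities, empirical averages\\
\bottomrule
\end{tabular}
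\end{center}

\section{Additional Discussion}\label{app:discussion}

Nothing in this appendix is needed for the proofs that follow it.

\subsection{On the Outcome Model}\label{app:bounded}

Overlap and independent samples do not give consistency if $\hat\mu$ may diverge. Take $\pi=\pi_0\equiv\frac12$ and $Y\equiv0$, and let $d(x,x')$ be zero for $x=x'$ and positive otherwise. Nobody moves, overlap holds, and $V(\pi)=0$. Use the true cell probabilities, so that $\hat w=1$ on observed cells, and let $\hat\mu(t,x)=\sqrt m\,t$. These estimates are deterministic, so all independence requirements are met. Yet
\[
\VS(\pi)=\sqrt m\,\Big(\frac12-\frac1m\sum_{i=1}^m t_i^s\Big)
\]
converges in distribution to $\mathcal N(0,\frac14)$.

\subsection{On Weak Positivity}

A deterministic recommendation rule, such as the one in the synthetic experiment of \citet{vo2026ope}, gives each base value a single menu. Only one interval of that menu starts at $0$, so Assumption~\ref{ass:pos} fails.

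The proof in Appendix~\ref{app:theta} accommodates such rules. Call $(x,\delta)$ a \emph{threshold} if $\delta\in(0,\infty)$ is an endpoint of an interval that agents with base value $x$ reveal with positive probability. Theorem~\ref{thm:theta} remains true if we assume only that the vectors $(\ln\delta,1,\phi(x))$, taken over all thresholds, span $\R^{\ell+2}$. Indeed, \eqref{eq:fitted} does not use Assumption~\ref{ass:pos}. Summing it over the intervals of a menu that lie to the left of $\delta$ gives convergence of $f((0,\delta),x;\hat\theta_n)$, and hence~\eqref{eq:probit} at every threshold. The left side of~\eqref{eq:probit} is the inner product of $(\ln\delta,1,\phi(x))$ with $(1,-\hat\beta_0,-\hat\beta)/\hat\sigma$, as in the reparametrization of \citet{olsen1978}. By the spanning condition, this last vector converges to its true value, and therefore so does $\hat\theta_n$.

\section{The Agent's Revealed Interval}\label{app:intervals}

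\begin{proof}[Proof of Lemma~\ref{lem:intervals}]
The function $U:=\max_{x\in\Xf}u_x$ is a maximum of finitely many lines. Let $\mathcal I(x^b,\Xf)$ consist of the maximal open subintervals of $(0,\infty)$ on which $U$ is affine. Suppose that $\alpha$ lies in such an interval $I$ and that $x^s$ is optimal at $\alpha$. The line $u_{x^s}$ never exceeds $U$ and meets it at an interior point of $I$, so the two agree on $I$. The interval on which $x^s$ is optimal therefore contains $I$. Since $U$ is affine there, its interior equals $I$ by maximality. Finally, the slope of $U$ on $I$ is $-d(x^s,x^b)$, which determines $x^s$ when the costs are distinct.
\end{proof}

\section{Consistency of $\hat\theta_n$}\label{app:theta}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
Let $\nu$ be the law of $(X^b,\Xf)$ given $T^b=0$ under $\pi_0$. It does not depend on $\theta$. By Lemma~\ref{lem:intervals}, the record $o=(x^b,\Xf,I)$ of a rejected agent has law
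\[
P_\theta(o)=\nu(x^b,\Xf)\,f(I,x^b;\theta)
\]
on the finite set of triples with $\nu(x^b,\Xf)>0$ and $I\in\mathcal I(x^b,\Xf)$. Each $P_\theta$ is strictly positive on this set. Put $P=P_{\theta^*}$ and $\hat P=P_{\hat\theta_n}$, and let $\bar P$ be the empirical law of the records $o_1,\dots,o_n$.

\textbf{The fitted probabilities converge.} The hypothesis on $\hat\theta_n$ says that the ratios $\hat P(o_i)/P(o_i)$ have product at least $1$. The same is true of their square roots, whose arithmetic mean $\sum_o\bar P(\hat P/P)^{1/2}$ is therefore at least $1$. Hence
\[
\sum_o\Big(\sqrt{\hat P}-\frac{\bar P}{\sqrt P}\Big)^2
=1-2\sum_o\bar P\sqrt{\frac{\hat P}{P}}+\sum_o\frac{\bar P^2}{P}
\le\sum_o\frac{\bar P^2}{P}-1 .
\]
By the strong law of large numbers, $\bar P\to P$ almost surely. On that event the right side tends to $0$ and $\bar P/\sqrt P\to\sqrt P$, so $\hat P\to P$. Dividing by $\nu$, we obtain for every possible record
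\begin{equation}\label{eq:fitted}
f(I,x^b;\hat\theta_n)\to f(I,x^b;\theta^*).
\end{equation}

\textbf{They determine the parameter.} We have $f((0,\delta),x;\theta)=\Phi\big((\ln\delta-g_\theta(x))/\sigma\big)$, and $\Phi^{-1}$ is continuous on $(0,1)$. For $x=x_j$ and $\delta\in\{a_j,b_j\}$, \eqref{eq:fitted} thus gives
\begin{equation}\label{eq:probit}
\frac{\ln\delta-g_{\hat\theta_n}(x)}{\hat\sigma}\to\frac{\ln\delta-g_{\theta^*}(x)}{\sigma^*}.
\end{equation}
Subtracting the case $\delta=b_j$ from the case $\delta=a_j$ shows that $\hat\sigma\to\sigma^*$. Then~\eqref{eq:probit} gives $g_{\hat\theta_n}(x_j)\to g_{\theta^*}(x_j)$ for every $j$. The vectors $(1,\phi(x_j))$ form a basis of $\R^{\ell+1}$, so $(\hat\beta_0,\hat\beta)\to(\beta_0^*,\beta^*)$.
\end{proof}

\section{Consistency of $\VS$}\label{app:sdr}

\begin{proof}[Proof of Theorem~\ref{thm:sdr}]
Let $\bar p(s)$ be the fraction of the $m$ observations that fall in cell $s$, and let $\bar y(s)$ be their mean outcome, or $0$ if there are none. Put $\hat q(s):=\hat w(s)\bar p(s)$. Grouping the observations by cell gives the identity
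\begin{equation}\label{eq:identity}
\VS(\pi)=\sum_s\Big[\hat q(s)\,\bar y(s)+\big(\hat p_\pi(s)-\hat q(s)\big)\,\hat\mu(s)\Big].
\end{equation}
There are two kinds of cell.
\begin{itemize}
\item If $p_{\pi_0}(s)>0$, the law of large numbers gives $\bar p(s)\pto p_{\pi_0}(s)$ and $\bar y(s)\pto\mu(s)$. Also $\hat w(s)\pto p_\pi(s)/p_{\pi_0}(s)$, so $\hat q(s)\pto p_\pi(s)$. The summand is $p_\pi(s)\mu(s)+o_p(1)+o_p(1)\hat\mu(s)$.
\item If $p_{\pi_0}(s)=0$, the cell is almost surely empty, so $\hat q(s)=0$. The summand is $\hat p_\pi(s)\hat\mu(s)=p_\pi(s)\hat\mu(s)+o_p(1)\hat\mu(s)$.
\end{itemize}
Adding the finitely many summands and subtracting~\eqref{eq:value} proves~\eqref{eq:expansion}. Sums and products preserve convergence in probability under any dependence, so no independence of the fitted components has been used.

In both (i) and (ii), $\hat\mu$ is bounded in probability, so the remainder in~\eqref{eq:expansion} is $o_p(1)$. Each term of the sum in~\eqref{eq:expansion} tends to zero in probability under (i), and equals zero under (ii).
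\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pipeline}]
By Lemma~\ref{lem:intervals}, each of $p_\pi(s)$ and $p_{\pi_0}(s)$ is $p(x^b)$ times a finite sum of known constants and known multiples of terms $f(I,x^b;\theta)$. It is therefore continuous in $(p(x^b),\theta)$. Rejection has positive probability by Assumption~\ref{ass:pos}, so the number $n$ of rejected agents tends to infinity almost surely. Theorem~\ref{thm:theta} and the law of large numbers for $X^b$ now show that $\hat p_\pi$ and $\hat p_{\pi_0}$ are consistent, and Theorem~\ref{thm:sdr} applies.
\end{proof}

\end{document}
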